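\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{ex}[theorem]{Example}
\allowdisplaybreaks

\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\tr}{tr}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\vol}{\mathcal{V}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Cyclic Communities: A Sharp Higher-Order Cheeger Inequality for the Peripheral Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Eigenvalues of a random walk near $1$ reveal communities, and eigenvalues near $-1$ reveal bipartite communities.
In a directed graph, eigenvalues can approach any point of the unit circle.
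The Perron--Frobenius theorem explains those that lie exactly on the circle: there are as many of them as there are classes permuted by the walk.

We prove a robust form of this count for every finite Markov chain with a positive stationary distribution.
Suppose that $k$ eigenvalues, with arbitrary arguments, have mean modulus $1-\eps$.
Then there are at least $k$ disjoint sets, arranged in cycles of sets of comparable volume, such that the rate at which the walk escapes from a set's cycle is $O(\eps^{1/4}+\sqrt{\eps\log k})$ on average over the best $k$ sets.
The constant is absolute, and the periods are not prescribed.
Both terms are necessary, and the average cannot be replaced by a maximum.
A converse inequality holds for normal chains, and it holds for all chains once the eigenvalues are replaced by a semidefinite relaxation.
\end{abstract}

\section{Introduction}

Spectral community detection rests on robust versions of two exact facts.
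The random walk on an undirected graph has the eigenvalue $1$ once for each component, and the eigenvalue $-1$ once for each bipartite component.
Both facts are special cases of the Perron--Frobenius description of the \emph{peripheral spectrum} of a directed graph, meaning its eigenvalues of modulus one.
The purpose of this paper is to make the general count robust.

Let $G$ be a directed graph on a set $V$ of $n$ vertices, with weight $w_{uv}\geq 0$ on the arc from $u$ to $v$.
Loops are allowed.
We assume throughout that $G$ is \emph{Eulerian}: $d(u)=\sum_v w_{uv}=\sum_v w_{vu}>0$ for every $u$.
The random walk has transition matrix $P(u,v)=w_{uv}/d(u)$.
Every finite Markov chain with a positive stationary distribution $\pi$ arises in this way, from $w_{uv}=\pi(u)P(u,v)$.
In particular, the walk on any strongly connected directed graph is covered.

Write $\vol(S)=\sum_{u\in S}d(u)$ and $w(S,T)=\sum_{u\in S,v\in T}w_{uv}$.
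The \emph{conductance} of $S$ is $w(S,V-S)/\vol(S)$.
Functions on $V$ carry the inner product $\langle f,f'\rangle=\sum_u d(u)f(u)\overline{f'(u)}$, for which $P$ is a contraction.
Normality and the singular values $\sigma_1\geq\sigma_2\geq\cdots$ refer to this inner product.
We list the eigenvalues of $P$, with algebraic multiplicity, so that $1=|\mu_1|\geq\cdots\geq|\mu_n|$.
The letter $C$ denotes an absolute constant that may change from line to line.

For undirected graphs, the eigenvalues near $1$ are explained by the higher-order Cheeger inequalities of Lee, Oveis Gharan, and Trevisan \cite{LGT} and of Louis, Raghavendra, Tetali, and Vempala \cite{LRTV}.
The sharp form is recent.

\begin{theorem}[Li \cite{Li}]\label{li}
If $G$ is undirected and $k$ eigenvalues of $P$ are at least $1-\eps$, then $G$ has $k$ disjoint sets of conductance at most $C\sqrt{\eps\log(k+1)}$.
\end{theorem}

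The eigenvalues near $-1$ were treated by Trevisan \cite{T}, Liu \cite{L}, and Yancey and Yancey \cite{YY}.
They correspond to \emph{bipartite communities}, which are pairs of disjoint sets $S,S'$ between which the walk tends to alternate.
The \emph{bipartite conductance} of the pair is $(w(S,V-S')+w(S',V-S))/\vol(S\cup S')$.

\begin{theorem}[Yancey and Yancey \cite{YY}]\label{yy}
Let $G$ be undirected, let $k\geq2$, and let the $k$ smallest eigenvalues of $P$ have mean $-1+\eps$.
There are $k$ disjoint bipartite communities, the $i$th of which has bipartite conductance at most $C\frac{k^2}{k+1-i}\sqrt{\eps}$.
There are also $\lfloor k/4\rfloor$ disjoint ones with bipartite conductance at most $C\sqrt{\eps\log k}$.
\end{theorem}

Many networks in which such structure is sought are directed, and there a walk can cycle through any number of sets.
A \emph{cyclic community} of \emph{period} $q\geq1$ is a sequence $\mathbf S=(S_a)_{a\in\Z_q}$ of disjoint nonempty sets, called its \emph{classes}, with $\max_a\vol(S_a)\leq2\min_a\vol(S_a)$.
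Its conductance is
$$\phi(\mathbf S)=\frac{\sum_a w(S_a,V-S_{a+1})}{\sum_a\vol(S_a)}.$$
This is ordinary conductance when $q=1$ and bipartite conductance when $q=2$.
We restrict the volumes because we intend to count classes.
Without the restriction, tiny classes could be inserted into a long community at almost no cost.

A \emph{family} is a collection of vertex-disjoint cyclic communities, whose periods may differ.
Assign to each class the conductance of its community, and sort these numbers as $\phi_1\leq\phi_2\leq\cdots$.
A community of period $q$ thus appears $q$ times.
For $1\leq k\leq n$ define
$$\psi_k=\min\ \frac1k\sum_{i=1}^k\phi_i,$$
where the minimum is over all families with at least $k$ classes.

A component of $G$ with period $q$ splits into $q$ classes of equal volume, and its peripheral eigenvalues are the $q$th roots of unity.
So the Perron--Frobenius theorem says that $|\mu_k|=1$ if and only if $\psi_k=0$.
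We ask what remains true when $|\mu_k|$ is only close to $1$.

The closest earlier work looks at one point of the unit circle at a time.
Klymko and Sanders \cite{KS} detect cyclic structure from an eigenvalue near a root of unity.
Lange, Liu, Peyerimhoff, and Post \cite{LLPP} prove higher-order Cheeger inequalities for magnetic Laplacians, which apply to a prescribed period.
Vadhan and Zhang \cite{VZ} find many nearly periodic components from the higher eigenvalues of a rotated Laplacian.
Counts obtained at different points of the circle cannot simply be added.
One community of period $q$ is seen at $q$ different points, and structures of periods $2$ and $3$ on the same vertices have to be combined into a structure of period $6$.
Moreover, an eigenvalue need not be near any root of unity of small order.

Ruotolo and Vadhan \cite{RV} take a different route through singular values.
They show that $\sigma_k(P)$ is near $1$ when disjoint sets $S_1,\ldots,S_k$ flow into disjoint sets $T_1,\ldots,T_k$, and conversely.
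The two lists can be unrelated, so this structure may vanish after a second step.
Section \ref{limits} gives a graph with $\sigma_k(P)=1$ and $\psi_k\geq1/8$.

We will use a quantity that lies between the eigenvalues and the singular values.
A \emph{$k$-frame} is a finite list of functions $f_j:V\to\CC$ such that $\sum_j\|f_j\|^2=k$ and $\sum_j|\langle y,f_j\rangle|^2\leq\|y\|^2$ for all $y$.
Any $k$ orthonormal functions form a $k$-frame.
Put
$$\eps_k=\inf_{k\text{-frames}}\Big(1-\frac1k\sum_j|\langle Pf_j,f_j\rangle|\Big).$$
This number can be approximated by semidefinite programming (Section \ref{alg}).
Lemma \ref{schur} shows that
\begin{equation}\label{eig}
\eps_k\leq\frac1k\sum_{j=1}^k(1-|\mu_j|),\qquad\text{with equality if $P$ is normal.}
\end{equation}
Our main result is the following.

\begin{theorem}\label{main}
For every Eulerian graph $G$ and every $2\leq k\leq n$,\\
(A) $\psi_k\leq C\big(\eps_k^{1/4}+\sqrt{\eps_k\log k}\big)$, and\\
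(B) $\psi_k\geq\eps_k/2$.
\end{theorem}

In terms of eigenvalues, and in the rank-by-rank form of Theorem \ref{yy}, this reads as follows.

\begin{cor}\label{main cor}
Let $G$ be Eulerian, let $2\leq k\leq n$, and let $\eps=\frac1k\sum_{j\leq k}(1-|\mu_j|)$.
There is a family with at least $k$ classes such that
$$\phi_i\leq C\,\frac{k}{k+1-i}\Big(\eps^{1/4}+\sqrt{\eps\log k}\Big)\qquad\text{for each }1\leq i\leq k.$$
\end{cor}

The theorem also describes how a chain can retain information about its starting point.
If many directions survive for $t$ steps, in any manner, then half as many are carried by fixed sets that the walk nearly permutes.

\begin{cor}\label{memory}
Let $G$ be Eulerian, let $2\leq k\leq n$, and let $t\geq1$ be an integer.\\
(A) If $2k\leq n$ and $\sigma_{2k}(P^t)\geq3/4$, then $\psi_k\leq C\big(t^{-1/4}+\sqrt{(\log k)/t}\big)$.\\
(B) Conversely, $\frac1k\sum_{i\leq k}\sigma_i(P^t)\geq1-2t\psi_k$.
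\end{cor}

The fourth root does not appear in Theorems \ref{li} and \ref{yy}, and our bound is not meant to improve them on undirected graphs.
On directed graphs it is unavoidable.
A sequence of sets advances by whole classes, while an eigenvector can turn through any angle.

\begin{ex}[Directed tori and Gaussian noise]\label{sharp}
There is an absolute constant $c>0$ with the following property.
For every $k\geq2$ and $0<\eps\leq1$, there are Eulerian graphs $G_1,G_2$, each with $P$ normal and $|\mu_k|\geq1-\eps$, such that
$$\psi_k(G_1)\geq\eps^{1/4}/16\qquad\text{and}\qquad\psi_k(G_2)\geq c\min\{1,\sqrt{\eps\log k}\}.$$
\end{ex}

Thus, among graphs with $|\mu_k|\geq1-\eps$, the supremum of $\psi_k$ has order exactly $\min\{1,\eps^{1/4}+\sqrt{\eps\log k}\}$, uniformly in $k$ and $\eps$.

Section 2 proves Theorem \ref{main} and its corollaries.
Section 3 verifies Example \ref{sharp} and shows that $\psi_k$ cannot be replaced by its maximum version.
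Section 4 collects the construction into an algorithm.

\section{Proof of Theorem \ref{main}}

As in \cite{LGT,LRTV,YY}, we embed the vertices by means of the frame, partition their directions at random, and apply thresholds to their lengths.
The difference is that one step of the walk now rotates the embedding by a unitary matrix.
We need a partition whose cells are nearly permuted by this rotation and which is stable under noise.
This is a quantitative relative of the periodic approximations of ergodic theory \cite{KSt}.
We obtain it by building a clock one frequency at a time.
A second random refinement then prevents any loss in the number of classes.

\subsection{Definitions and set-up}

\begin{lemma}\label{schur}
The relation \eqref{eig} holds.
\end{lemma}
\begin{proof}
Schur triangularization gives orthonormal $f_1,\ldots,f_k$ with $\langle Pf_j,f_j\rangle=\mu_j$, which proves the inequality.
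If $P$ has an orthonormal eigenbasis $(y_i)$, then every $k$-frame satisfies $\sum_j|\langle Pf_j,f_j\rangle|\leq\sum_i c_i|\mu_i|$, where $c_i=\sum_j|\langle y_i,f_j\rangle|^2$.
The $c_i$ lie in $[0,1]$ and sum to $k$, so this is at most $\sum_{i\leq k}|\mu_i|$.
\end{proof}

Write $e(\theta)=\exp(2\pi\mathrm i\theta)$, and let $\|\theta\|_{\mathbb T}$ be the distance from $\theta$ to $\Z$.
The \emph{phase} of a complex number $z\neq0$ is the $\theta\in\R/\Z$ with $z=|z|e(\theta)$.

By \eqref{eig} we have $\eps_k<1$.
Fix $\eps$ with $\eps_k<\eps\leq1$, and set
$$h=\lceil\eps^{-1/4}\rceil,\qquad\Theta=\eps^{1/4}+\sqrt{\eps\log k}.$$
Then $1/h\leq\Theta$ and $h\sqrt\eps\leq2\Theta$.
Choose a $k$-frame $f_1,\ldots,f_N$ with $\sum_j|\langle Pf_j,f_j\rangle|\geq(1-\eps)k$.
Choose real numbers $\theta_j$ with $\langle Pf_j,f_j\rangle=e(\theta_j)|\langle Pf_j,f_j\rangle|$.
Let $F(u)=(f_1(u),\ldots,f_N(u))$, and let $U$ be the diagonal matrix with entries $e(\theta_j)$.
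Since $G$ is Eulerian,
\begin{equation}\label{energy}
\sum_{u,v}w_{uv}\|F(v)-UF(u)\|^2=2k-2\sum_j|\langle Pf_j,f_j\rangle|\leq2k\eps.
\end{equation}

Let $g(u)=\|F(u)\|^2$ and $X=\{u:g(u)>0\}$.
For $u\in X$ let $x_u=F(u)/\|F(u)\|$, with coordinates $x_{u,j}$.
The \emph{mass} of a set $T$ is $\M(T)=\sum_{u\in T}d(u)g(u)$, so $\M(X)=k$.
By duality, the frame condition says that $\|\sum_jc_jf_j\|^2\leq\sum_j|c_j|^2$.
This gives the spreading property of \cite{LGT}:
\begin{equation}\label{spread}
\sum_{v\in X}\M(v)\,|\langle x_v,x_u\rangle|^2\leq1\qquad\text{for all }u\in X.
\end{equation}

For $u,v\in X$ put $\delta_{uv}=\|x_v-Ux_u\|$ and $c_{uv}=w_{uv}\min\{g(u),g(v)\}$.
We have
$$\|F(v)-UF(u)\|^2=(\|F(v)\|-\|F(u)\|)^2+\|F(u)\|\,\|F(v)\|\,\delta_{uv}^2.$$
So \eqref{energy} and the Cauchy--Schwarz inequality give
\begin{equation}\label{sums}
\sum_{u,v\in X} c_{uv}\leq k,\qquad\sum_{u,v\in X} c_{uv}\delta_{uv}\leq k\sqrt{2\eps},\qquad\sum_{u,v\in V}w_{uv}|g(u)-g(v)|\leq2k\sqrt{2\eps}.
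\end{equation}

A \emph{labeling} of a subset of $X$ is a map $\ell$ from it to a finite disjoint union of cyclic groups $\Z_q$, which we call \emph{cycles}.
Each label $a$ has a successor $a+1$ in its cycle, and a \emph{cell} $\ell^{-1}(a)$, which may be empty.
An ordered pair $(u,v)$ is \emph{good} if $\ell(v)=\ell(u)+1$ and \emph{bad} otherwise.
We define $\cost(\ell)$ to be the sum of $c_{uv}$ over the bad pairs.

\subsection{Finding a partition that turns with the walk}

We begin with the standard device of correlated sampling \cite{KT,H}.

\begin{lemma}\label{correlated}
Given finitely many probability densities on a finite set or on a Euclidean space, one can jointly sample a point $J(p)$ with law $p$ for each density $p$, so that $\PP[J(p)\neq J(p')]\leq\|p-p'\|_1$ for all $p,p'$.
\end{lemma}
\begin{proof}
Draw independent uniform points $(\omega,s)$ from the region under the graph of the sum of the densities.
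Let $J(p)$ be the first $\omega$ with $s<p(\omega)$.
The first point under $\max\{p,p'\}$ is also under $\min\{p,p'\}$, except with probability $\|p-p'\|_1/\int\max\{p,p'\}\leq\|p-p'\|_1$.
\end{proof}

\begin{lemma}\label{hash}
For $\lambda>0$ and any finite subset of a Euclidean space, there is a random map $H$ on the subset with
$$\PP[H(z)\neq H(z')]\leq\lambda\|z-z'\|,\qquad\PP[H(z)=H(z')]\leq\exp(-\lambda^2\|z-z'\|^2/8).$$
\end{lemma}
\begin{proof}
Apply Lemma \ref{correlated} to the standard Gaussian densities $p_z$ centered at $\lambda z$.
Let $s=\lambda\|z-z'\|/2$, and let $\xi$ be a standard real Gaussian.
Then $\|p_z-p_{z'}\|_1=2\PP[|\xi|\leq s]\leq2s$.
Under any coupling, the samples agree with probability at most $\int\min\{p_z,p_{z'}\}=\PP[|\xi|>s]\leq\exp(-s^2/2)$.
\end{proof}

The next lemma lets each vertex choose a coordinate near the front of a list, in such a way that the chosen phase is not too noisy.
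The \emph{share} of a set $I$ of coordinates at $u$ is $\sum_{j\in I}|x_{u,j}|^2$.

\begin{lemma}\label{choose}
Let $\kappa>0$ and $Y\subseteq X$.
Let $I$ be an ordered list of coordinates with share at least $\kappa$ at each $u\in Y$.
There is a random map $J:Y\to I$ such that, for all $u,v\in Y$:
\begin{enumerate}
\item[(i)] $x_{u,J(u)}\neq0$, and the coordinates of $I$ before $J(u)$ have share at most $\kappa$ at $u$;
\item[(ii)] $\PP[J(u)\neq J(v)]\leq4\delta_{uv}/\sqrt\kappa$;
\item[(iii)] $\E|\eta_{uv}|\leq\delta_{uv}/(2\sqrt\kappa)$.
\end{enumerate}
Here $\eta_{uv}\in(-\frac12,\frac12]$ is the phase of $x_{v,j}/(e(\theta_j)x_{u,j})$ if $J(u)=J(v)=j$, and $\eta_{uv}=0$ if $J(u)\neq J(v)$.
\end{lemma}
\begin{proof}
For each $u$ choose a vector $\chi^u=(1,\ldots,1,s,0,\ldots,0)$ indexed by $I$, with $0\leq s\leq1$, such that $\sum_j\chi^u_j|x_{u,j}|^2=\kappa$.
Apply Lemma \ref{correlated} to $p_u(j)=\chi^u_j|x_{u,j}|^2/\kappa$.
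Part (i) is immediate.

Put $\delta_j=|x_{v,j}-e(\theta_j)x_{u,j}|$.
By Cauchy--Schwarz, $\sum_j\chi^u_j|x_{u,j}|\delta_j\leq\sqrt\kappa\,\delta_{uv}$, and likewise $\sum_j\chi^v_j|x_{v,j}|\delta_j\leq\sqrt\kappa\,\delta_{uv}$.
The vectors $\chi^u$ and $\chi^v$ are comparable coordinatewise.
If $\chi^u\leq\chi^v$, then
$$\kappa\|p_u-p_v\|_1=2\kappa\sum_j(p_u(j)-p_v(j))_+\leq2\sum_j\chi^u_j\big(|x_{u,j}|^2-|x_{v,j}|^2\big)_+\leq4\sum_j\chi^u_j|x_{u,j}|\delta_j.$$
The other case is symmetric, and (ii) follows.

The angle between nonzero complex numbers $z,z'$ is at most $\pi|z-z'|/|z|$ radians.
Hence $\E|\eta_{uv}|$ is at most the sum of $p_u(j)\delta_j/(2|x_{u,j}|)$ over the support of $p_u$, which gives (iii).
\end{proof}

We now come to the central construction.
It refines a given clock $t_0$ to resolution $\Delta$.
It matters later that the first term of its cost decreases with the period of that clock.

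\begin{lemma}\label{clock}
Let $Y_0\subseteq X$, $t_0:Y_0\to\Z_{q_0}$, $0<\Delta\leq1$, and $L\geq1$.
There is a random labeling $\ell$ of $Y_0$ such that, for all $u,v\in Y_0$:
\begin{enumerate}
\item[(a)] if $\ell(u)=\ell(v)$, then $t_0(u)=t_0(v)$;
\item[(b)] if $\|x_u-x_v\|\geq\Delta$, then $\PP[\ell(u)=\ell(v)]\leq\exp(-L\|x_u-x_v\|^2/\Delta^2)$;
\item[(c)] if $t_0(v)=t_0(u)+1$, then
$$\PP[(u,v)\text{ is bad}]\leq C\left(\frac{1/h+h\delta_{uv}}{\Delta\sqrt{q_0}}+\frac{\sqrt L\,\delta_{uv}}{\Delta^2}\right).$$
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\kappa=\Delta^2/128$, $R=\lceil16\pi/\Delta\rceil$, and $\lambda=\sqrt{32L}/\Delta$.
A \emph{clocked set} is a triple $(Y,q,t)$ with $t:Y\to\Z_q$.
We start with $(Y_0,q_0,t_0)$ and process each clocked set as follows, using fresh randomness for every choice.

\medskip\noindent\emph{Selection.}
The \emph{speed} of coordinate $j$ is $\|q\theta_j\|_{\mathbb T}$.
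Call $j$ \emph{fast} if its speed exceeds $\sqrt q/h$, and \emph{slow} otherwise.
Apply Lemma \ref{choose} to $Y$ and the list of all coordinates in order of decreasing speed.
For each fast $J$, let $Y_J$ be the set of vertices that choose $J$.
Let $Y_*$ be the set of vertices that choose a slow coordinate.

\medskip\noindent\emph{Extending the clock on $Y_J$.}
Since $J$ is fast, $h/\sqrt q>2$.
Dirichlet's theorem gives coprime integers $a,b$ with
$$1\leq b\leq h/\sqrt q,\qquad|bq\theta_J-a|\leq\sqrt q/h.$$
Here $b\geq2$, again because $J$ is fast.
Put $\theta'=a/(qb)$, so that $b|\theta_J-\theta'|\leq1/(h\sqrt q)$.

Let $\alpha(u)$ be the phase of $x_{u,J}$, and draw $\zeta$ uniformly from $\R/\Z$.
There are $b$ residues $s\in\Z_{qb}$ with $s\equiv t(u)\pmod q$.
As $a$ and $b$ are coprime, the corresponding points $\alpha(u)+\zeta-s\theta'$ of $\R/\Z$ are equally spaced.
Exactly one of them lies in $[0,1/b)$, and we let $t'(u)$ be its residue $s$.
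Then $(Y_J,qb,t')$ is a new clocked set, to be processed in the next round.

\medskip\noindent\emph{Labeling $Y_*$.}
By Lemma \ref{choose}(i), the fast coordinates have share at most $\kappa$ at each vertex of $Y_*$.
We may therefore apply Lemma \ref{choose} afresh to $Y_*$ and the list of slow coordinates in order of decreasing speed.
Consider the vertices that now choose a given $J$.
Let $I_J$ consist of $J$ and all later coordinates.
At each of these vertices, the coordinates outside $I_J$ have share at most $2\kappa$.

For $j\in I_J$ write $\theta_j=\theta_j'+\beta_j$, where $q\theta'_j\in\Z$ and $|\beta_j|=\|q\theta_j\|_{\mathbb T}/q$.
Then $|\beta_j|\leq|\beta_J|\leq1/(h\sqrt q)$, so $\beta_j=r_j\beta_J$ for some $r_j\in[-1,1]$.
Let $\alpha(u)$ be the phase of $x_{u,J}$, and draw $\zeta$ uniformly from $\R/\Z$.
Let $\rho(u)\in[0,1/R)$ be the residue of $\alpha(u)+\zeta-t(u)\theta'_J$ modulo $1/R$, and define
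$$z_u=\Big(e\big(-t(u)\theta_j'-\rho(u)r_j\big)\,x_{u,j}\Big)_{j\in I_J}.$$
The clock undoes the rational part of the rotation, and $\rho$ undoes the remaining drift.
Apply Lemma \ref{hash} to these vectors.
Create a new cycle $\Z_q$ for each value taken by $H$, and give $u$ the label $t(u)$ in the cycle of $H(z_u)$.

\medskip
In round $i=0,1,\ldots$ every period is at least $2^iq_0$, and a fast coordinate can exist only if $\sqrt q<h/2$.
So all vertices are labeled within $1+2h/\sqrt{q_0}$ rounds.
Each clock reduces to $t_0$ modulo $q_0$, which proves (a).

For (b), condition on everything except the maps $H$.
The vertices $u,v$ can share a label only if they are hashed by the same $H$ and $t(u)=t(v)$.
In that case, multiply coordinate $j$ of both $z_u$ and $z_v$ by $e(t(u)\theta_j')$, and pad with zeros.
The resulting vectors are within $2\pi/R+\sqrt{2\kappa}\leq\Delta/4$ of $x_u$ and $x_v$, respectively.
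Hence $\|z_u-z_v\|\geq\|x_u-x_v\|/2$, and Lemma \ref{hash} gives (b).

For (c), write $\delta=\delta_{uv}$.
Say that the pair is \emph{in step} if $u,v$ lie in one clocked set and $t(v)=t(u)+1$.
Condition on the history up to a round in which the pair is in step.
The two vertices select different coordinates with probability at most $C\delta/\Delta$.

Suppose that they select the same fast coordinate $J$.
The point $\alpha(u)+\zeta-t'(u)\theta'$ is uniform in $[0,1/b)$.
The point $\alpha(v)+\zeta-(t'(u)+1)\theta'$ differs from it by $\eta_{uv}+\theta_J-\theta'$.
So $t'(v)\neq t'(u)+1$ with probability at most $b|\eta_{uv}|+b|\theta_J-\theta'|$.
By Lemma \ref{choose}(iii), the probability that the pair falls out of step in this way is at most
$$\frac h{\sqrt q}\cdot\frac{C\delta}{\Delta}+\frac1{h\sqrt q}.$$
These terms decrease geometrically from round to round.
Summed over all rounds, the two kinds of failure have probability at most
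\begin{equation}\label{rounds}
C\left(\frac\delta\Delta+\frac{1/h+h\delta}{\Delta\sqrt{q_0}}\right).
\end{equation}

If neither failure occurs, then $u$ and $v$ enter the same set $Y_*$ in step.
This happens only once, and we condition on the history up to that point.
Their fresh choices differ with probability at most $C\delta/\Delta$.
Suppose that both choose $J$, and let $\eta=\eta_{uv}$ refer to this choice.
Then $\rho(v)\equiv\rho(u)+\beta_J+\eta$ modulo $1/R$.
Since $\rho(u)$ is uniform, this is an equality of real numbers except with probability $R(|\beta_J|+|\eta|)$.
When equality holds,
$$z_{v,j}=e\big(-t(u)\theta'_j-\rho(u)r_j\big)\,e(-\eta r_j)\,e(-\theta_j)\,x_{v,j},$$
and so $\|z_v-z_u\|\leq\delta+2\pi|\eta|$.
The pair is good whenever $H(z_u)=H(z_v)$.
As $\E|\eta|\leq C\delta/\Delta$, this last stage fails with probability at most
$$\frac{C\delta}\Delta+R\Big(\frac1{h\sqrt{q_0}}+\frac{C\delta}{\Delta}\Big)+\lambda\Big(\delta+\frac{C\delta}\Delta\Big).$$
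Together with \eqref{rounds}, this proves (c).
\end{proof}

\subsection{Finding enough cells}

By \eqref{spread}, a cell of small diameter has mass not much more than $1$.
Used on its own, this fact loses a constant fraction of the classes.
We recover them by bounding the sum of the squared masses.
A related second-moment estimate appears in \cite[Lemma 4.2]{Li}.
The additional point here is that cells which happen to be split pay for cells which are slightly too heavy.

\begin{lemma}\label{cells}
There is a labeling $\ell$ of $X$ with
$$\cost(\ell)\leq Ck\Theta\qquad\text{and}\qquad\sum_a\M(\ell^{-1}(a))^2\leq k+\frac12+16k\Theta.$$
\end{lemma}

\begin{proof}
For an ordered pair $u,v\in X$, possibly with $u=v$, put
$$m_{uv}=\M(u)\M(v),\qquad\gamma_{uv}=|\langle x_u,x_v\rangle|^2,\qquad r_{uv}=\|x_u-x_v\|^2.$$
Then $\gamma_{uv}+r_{uv}\geq1$, and $\sum m_{uv}\gamma_{uv}\leq k$ by \eqref{spread}.
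Call the pair \emph{near} if $r_{uv}<1$ and \emph{far} otherwise.
Near pairs have $\gamma_{uv}\geq1/4$.

Apply Lemma \ref{clock} to $X$ with $q_0=1$, $\Delta=1$, and $L=\log(40k^2)$.
By \eqref{sums}, the expected cost is at most $Ck\Theta$.
The sum of $m_{uv}$ over far pairs that share a cell has expectation at most $1/40$.
By Markov's inequality we may fix an outcome $\ell_0$ with cost at most $Ck\Theta$ for which this sum is at most $1/10$.
By \eqref{spread}, each cell $T$ of $\ell_0$ satisfies $\M(T)^2\leq4\M(T)+1/10$, so $\M(T)\leq5$.
Let $\mathcal N$ be the set of near pairs that share a cell of $\ell_0$.
Note that $\sum_{\mathcal N}m_{uv}\leq4k$.

Let $K=2^{14}$.
Independently for each cycle $\Gamma$ of $\ell_0$, of length $q=q_\Gamma$, draw $s$ uniformly from $[0,1]$ and set
$$\Delta^2=\max\Big\{\frac{s}{Kq},\frac1h\Big\}.$$
Apply Lemma \ref{clock} to $\ell_0^{-1}(\Gamma)$ with this $\Delta$, with $t_0=\ell_0$, and with $L=1$.
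Let $\ell$ be the disjoint union of the resulting labelings.
By (a), its cells refine those of $\ell_0$.
We have $\E[1/(\Delta\sqrt q)]\leq2\sqrt K$ and $\Delta^{-2}\leq h$.
So (c) and \eqref{sums} give
\begin{equation}\label{cost2}
\E\cost(\ell)\leq\cost(\ell_0)+C\sum_{u,v}c_{uv}(1/h+h\delta_{uv})\leq Ck\Theta.
\end{equation}

Define
$$A=\sum_{(u,v)\in\mathcal N,\ \ell(u)\neq\ell(v)}m_{uv}\gamma_{uv},\qquad B=\sum_{(u,v)\in\mathcal N,\ \ell(u)=\ell(v)}m_{uv}r_{uv}.$$
Using $1\leq\gamma_{uv}+r_{uv}$ on the near pairs, we obtain
\begin{equation}\label{second}
\sum_a\M(\ell^{-1}(a))^2=\sum_{\ell(u)=\ell(v)}m_{uv}\leq\frac1{10}+k-A+B.
\end{equation}
To compare $A$ with $B$, let $\mathcal N_\Gamma$ be the set of pairs of $\mathcal N$ that $\ell_0$ labels in $\Gamma$ and that have $r_{uv}\geq1/h$.
Put
$$W_\Gamma=\sum_{\mathcal N_\Gamma}m_{uv}\min\Big\{r_{uv},\frac1{Kq_\Gamma}\Big\},\qquad W=\sum_\Gamma W_\Gamma.$$

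Given $\Delta$, part (b) shows that $r_{uv}\PP[\ell(u)=\ell(v)]\leq\min\{r_{uv},\Delta^2\}$.
This is at most $1/h$ when $r_{uv}<1/h$, and it is always at most $\min\{r_{uv},1/(Kq)\}+1/h$.
Therefore
\begin{equation}\label{EB}
\E B\leq W+4k/h.
\end{equation}

A pair in $\mathcal N_\Gamma$ has $\Delta^2\leq r_{uv}$ with probability $\min\{1,Kq\,r_{uv}\}$.
Given this event, it is separated with probability at least $1/2$, by (b).
So the contribution $A_\Gamma$ of $\Gamma$ to $A$ satisfies $\E A_\Gamma\geq Kq_\Gamma W_\Gamma/8$.
On the other hand, \eqref{spread} gives $A_\Gamma\leq\M(\ell_0^{-1}(\Gamma))\leq5q_\Gamma$.
Hence $\Xi=\sum_\Gamma A_\Gamma/(5q_\Gamma)$ is a sum of independent variables in $[0,1]$, with
$$A\geq\Xi,\qquad\E\,\Xi\geq KW/40,\qquad\operatorname{Var}\Xi\leq\E\,\Xi.$$

If $W>1/16$, then $\E\,\Xi\geq16$.
Chebyshev's inequality then gives $A\geq\E\,\Xi/2\geq4W$ with probability at least $3/4$.
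If $W\leq1/16$, then $4W\leq1/4$.
In both cases $4W-A\leq1/4$ with probability at least $3/4$.
By \eqref{cost2}, \eqref{EB}, and Markov's inequality, each of the events $\cost(\ell)\leq4Ck\Theta$ and $B\leq4W+16k/h$ also has probability at least $3/4$.
Some outcome satisfies all three, and \eqref{second} finishes the proof.
\end{proof}

\subsection{Turning cells into communities}

Fix the labeling from Lemma \ref{cells}.
Write $T_a=\ell^{-1}(a)$ and $m_a=\M(T_a)$.

\begin{lemma}\label{sweep}
There is a family that has exactly one class inside each nonempty cell, and no other classes, such that $\sum_am_a\phi(a)\leq Ck\Theta$.
Here the sum is over nonempty cells, and $\phi(a)$ is the conductance of the community that has a class in $T_a$.
\end{lemma}

\begin{proof}
For $\tau>0$ let $S_{a,\tau}=\{u\in T_a:g(u)>\tau\}$, and put
$$b_{a,\tau}=w(S_{a,\tau},V-S_{a+1,\tau})+w(V-S_{a,\tau},S_{a+1,\tau}),\qquad b_a=\int_0^\infty b_{a,\tau}\,d\tau.$$
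We have $\int_0^\infty\vol(S_{a,\tau})\,d\tau=m_a$.
Since $G$ is Eulerian,
\begin{equation}\label{balance}
|\vol(S_{a,\tau})-\vol(S_{a+1,\tau})|\leq b_{a,\tau}\qquad\text{and}\qquad|m_a-m_{a+1}|\leq b_a.
\end{equation}
A bad pair contributes $w_{uv}(g(u)+g(v))$ to $\sum_ab_a$.
Every other pair of vertices of $V$ contributes $w_{uv}|g(u)-g(v)|$.
So by \eqref{sums},
$$\sum_ab_a=\sum_{u,v}w_{uv}|g(u)-g(v)|+2\cost(\ell)\leq Ck\Theta.$$
Fix a cycle $\Z_q$, rotated so that $m_0$ is its smallest mass, and let $b$ be the sum of its $b_a$.
It suffices to find communities in this cycle that contribute at most $24b$ to $\sum_am_a\phi(a)$.

Suppose first that $m_0>0$ and $b\leq m_0/4$.
By averaging, there is a $\tau$ with $y:=\vol(S_{0,\tau})>0$ and $\sum_ab_{a,\tau}\leq by/m_0\leq y/4$.
By \eqref{balance}, all the volumes $\vol(S_{a,\tau})$ lie in $[3y/4,5y/4]$.
So $(S_{a,\tau})_{a\in\Z_q}$ is a cyclic community, and its conductance is at most $4b/(3qm_0)$.
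The cells have total mass at most $5qm_0/4$, so the contribution is at most $5b/3$.

Otherwise $m_0\leq4b$, and we scan $0,1,\ldots,q-1$ to form intervals.
Start an interval at the first unused label $a$ with $m_a>0$.
End it at the first $a'\geq a$ with $b_a+\cdots+b_{a'}>m_a/4$, or at $a'=q-1$ if there is no such label.
Let $p=a'-a+1$.
In either case $b_a+\cdots+b_{a'-1}\leq m_a/4$.
So the masses in the interval lie in $[3m_a/4,5m_a/4]$, and there is a $\tau$ with
$$y:=\vol(S_{a,\tau})>0,\qquad b_{a,\tau}+\cdots+b_{a'-1,\tau}\leq y/4.$$
As before, $(S_{a,\tau},\ldots,S_{a',\tau})$ is a cyclic community.
Even if every arc out of its last class misses its first class, its conductance is at most $(y/4+5y/4)/(3py/4)=2/p$.
Its contribution is therefore at most $5m_a/2$.

For the intervals that end by the first rule, the starting masses $m_a$ sum to at most $4b$.
There is at most one other interval.
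It has $b_a+\cdots+b_{q-1}\leq m_a/4$, so \eqref{balance} gives $m_a\leq4m_0/3\leq16b/3$.
The total contribution is at most $\frac52(4+\frac{16}3)b\leq24b$.
\end{proof}

\subsection{Proof of Theorem \ref{main}.A}\label{proofA}

Take the family from Lemma \ref{sweep}.
For the moment, set $\phi_i=1$ whenever $i$ exceeds the number of classes.
For $0\leq s<1$, let $\nu(s)$ be the number of classes with $\phi(a)\leq s$, and let $M(s)$ be the total mass of the cells with $\phi(a)>s$.
Since $1\geq2m_a-m_a^2$, Lemma \ref{cells} gives
$$\nu(s)\geq2(k-M(s))-\sum_am_a^2\geq k-\frac12-2M(s)-16k\Theta.$$
A positive integer $j$ satisfies $j\leq2(j-\frac12)$.
Hence $(k-\nu(s))_+\leq4M(s)+32k\Theta$, and
\begin{equation}\label{total}
\sum_{i=1}^k\phi_i=\int_0^1(k-\nu(s))_+\,ds\leq4\sum_am_a\phi(a)+32k\Theta\leq Ck\Theta.
\end{equation}

It remains to deal with a family that has only $k-r$ classes for some $r\geq1$.
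Choose $r$ classes that have at least two vertices each, or all such classes if there are fewer than $r$.
Delete them from their communities, keeping the cyclic order of the other classes.
Then make every uncovered vertex a community of period $1$.
As $n\geq k$, the new family has at least $k$ classes.

Suppose that a community of period $q$, conductance $\phi$, and largest class volume $y$ loses $j<q$ classes.
The numerator of its new conductance $\phi'$ is at most $(q\phi+j)y$, and the denominator is at least $(q-j)y/2$.
Thus $(q-j)\phi'\leq2(q\phi+j)$.
At least $k-2r$ of the old classes survive, so at most $2r$ singletons are needed to reach $k$.
These $k$ classes have total conductance at most $2\sum_{i\leq k-r}\phi_i+4r$, which is at most four times the sum in \eqref{total}.

So $\psi_k\leq C\Theta$ in all cases.
Letting $\eps$ decrease to $\eps_k$ completes the proof. \qed

\subsection{Proof of Theorem \ref{main}.B and the corollaries}

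Theorem \ref{main}.B is the case $t=1$ of the following lemma.

\begin{lemma}\label{easy}
For each $t\geq1$ there are orthonormal functions $f_1,\ldots,f_k$ with $\sum_j(1-|\langle P^tf_j,f_j\rangle|)\leq2tk\psi_k$.
\end{lemma}
\begin{proof}
Take a family that attains $\psi_k$.
Consider one of its communities, of period $q$ and conductance $\phi$.
Put $v_a=\vol(S_a)$ and $\omega_a=\langle P^t\mathbf 1_{S_{a+t}},\mathbf 1_{S_a}\rangle$.
A walk that starts in $S_a$ and is not in $S_{a+t}$ at time $t$ must use an arc counted in the numerator of $\phi$.
Since $d$ is stationary, a union bound over the $t$ steps gives $\sum_a(v_a-\omega_a)\leq t\phi\sum_av_a$.

The functions $f_j=\sum_ae(ja/q)\mathbf 1_{S_a}/\sqrt{qv_a}$, for $j\in\Z_q$, are orthonormal, and
$$\sum_je(-jt/q)\langle P^tf_j,f_j\rangle=\sum_a\frac{\omega_a}{\sqrt{v_av_{a+t}}}.$$
As $\omega_a\leq\min\{v_a,v_{a+t}\}$, it follows that
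$$\sum_j\big(1-|\langle P^tf_j,f_j\rangle|\big)\leq\sum_a\frac{v_a+v_{a+t}-2\omega_a}{v_a+v_{a+t}}\leq\frac{t\phi\sum_av_a}{\min_av_a}\leq2tq\phi.$$
If $p$ of the first $k$ classes belong to this community, keep the $p$ functions with the smallest summands.
They contribute at most $2tp\phi$.
Functions from different communities have disjoint supports, so the lemma follows.
\end{proof}

Corollary \ref{main cor} follows from Theorem \ref{main}.A and \eqref{eig}, since $(k+1-i)\phi_i\leq\sum_{j\leq k}\phi_j$.
Corollary \ref{memory}.B follows from Lemma \ref{easy} and Ky Fan's inequality $\sum_{j\leq k}|\langle P^tf_j,f_j\rangle|\leq\sum_{i\leq k}\sigma_i(P^t)$ for orthonormal $f_j$.

\begin{proof}[Proof of Corollary \ref{memory}.A]
Choose orthonormal $y_1,\ldots,y_{2k}$ with $\|P^ty_i\|\geq3/4$.
For $0\leq s\leq t$ let $M_s=\sum_i\|P^sy_i\|^2$.
Since $P$ is a contraction, $k\leq M_s\leq2k$.
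For $j\in\Z_{t+2}$ define
$$f_{i,j}=\frac1{\sqrt{(t+1)(t+2)}}\sum_{s=0}^te\Big(\frac{-js}{t+2}\Big)P^sy_i.$$
Orthogonality of characters gives, for every $y$,
\begin{gather*}
\sum_{i,j}|\langle y,f_{i,j}\rangle|^2=\frac1{t+1}\sum_{s,i}|\langle y,P^sy_i\rangle|^2\leq\|y\|^2,\qquad
\sum_{i,j}\|f_{i,j}\|^2=\frac1{t+1}\sum_{s=0}^tM_s\geq k,\\
\sum_{i,j}e\Big(\frac{-j}{t+2}\Big)\langle Pf_{i,j},f_{i,j}\rangle=\frac1{t+1}\sum_{s=1}^tM_s.
\end{gather*}
After scaling down, the $f_{i,j}$ form a $k$-frame.
It shows that $\eps_k\leq M_0/\sum_{s=0}^tM_s\leq2/t$.
Now apply Theorem \ref{main}.A.
\end{proof}

\section{Directed Tori and Gaussian Noise}

In this section we verify Example \ref{sharp}.
Fix $k\geq2$ and $0<\eps\leq1$.

\subsection{Directed tori}

Let $h=\lceil(5/\eps)^{1/4}\rceil$, so that $h\geq2$ and $h+1\leq4\eps^{-1/4}$.
The \emph{directed torus} has vertex set $\Z_h\times\Z_{h+1}$, with arcs of weight $1$ from $(a,b)$ to $(a+1,b)$ and to $(a,b+1)$.
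Its rows and columns are directed cycles.
Let $G_1$ be the disjoint union of $\lceil k/3\rceil$ such tori.

\medskip\noindent\emph{Eigenvalues.}
The characters of a torus form an orthogonal eigenbasis, with eigenvalues $\frac12\big(e(i/h)+e(j/(h+1))\big)$.
The three characters with $i=j\in\{-1,0,1\}$ give eigenvalues of modulus at least
$$\cos\frac{\pi}{h(h+1)}\geq1-\frac5{h^4}\geq1-\eps.$$
So $P$ is normal and $|\mu_k|\geq1-\eps$.

\medskip\noindent\emph{Conductance.}
We claim that a community with $\phi<1/(2h+2)$ has period $1$ and contains more than half of some torus.
Let $S$ be the union of its classes, so $\vol(S)=2|S|$.
Say that an arc \emph{leaks} if it is counted in the numerator of $\phi$.

A period $q\geq2$ cannot divide both $h$ and $h+1$.
So either the rows or the columns partition $V$ into directed cycles whose length is not a multiple of $q$.
Each such cycle that meets $S$ contains a leaking arc.
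This gives at least $|S|/(h+1)$ leaking arcs, and $\phi\geq1/(2h+2)$.

Now let $q=1$, and suppose that the part $S'$ of $S$ in one torus has at most $h(h+1)/2$ vertices.
If $S'$ contains no full row, then every row that meets $S'$ has a leaking arc.
If $S'$ contains a full row, then every column meets $S'$, and at most half of the columns are full.
In that case at least $h/2$ columns have a leaking arc.
Either way, at least $|S'|/(h+1)$ arcs leak.
Summing over the tori proves the claim.

So in any family at most $\lceil k/3\rceil\leq k/2$ classes have conductance below $1/(2h+2)$.
Hence $\psi_k(G_1)\geq1/(4h+4)\geq\eps^{1/4}/16$.

\subsection{Gaussian noise}

Noise operators are the usual source of the factor $\sqrt{\log k}$; see \cite{LGT,LRTV,YY}.
We check that longer periods do not help.
Let $\varrho=1-\eps/2$ and $s=\sqrt{1-\varrho^2}\geq\sqrt{\eps/2}$.
Let $\xi,\zeta$ be independent standard Gaussian vectors in $\R^k$, and let $\xi'=\varrho\xi+s\zeta$.
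Partition $\R$ into finitely many intervals, and partition $\R^k$ into the product boxes.
The undirected graph $G_2$ has these boxes as vertices, with weights $w_{uv}=\PP[\xi\in u,\ \xi'\in v]$.

\medskip\noindent\emph{Eigenvalues.}
The matrix $P$ is a compression of the Gaussian noise operator, so it is positive semidefinite.
Let $f_i$ be the conditional expectation of $\xi_i$ given the box, scaled to have norm $1$.
The $f_i$ are orthonormal, and $\langle Pf_i,f_j\rangle=0$ for $i\neq j$.
As the partition is refined, $\langle Pf_i,f_i\rangle$ tends to $\varrho$.
So a fine enough partition has $\mu_k\geq1-\eps$.

\medskip\noindent\emph{Conductance.}
Positive semidefiniteness gives $\sum_aw(S_a,S_{a+1})\leq\sum_aw(S_a,S_a)$.
Hence every community of period at least $2$ has $\phi\geq1/2$.

For period $1$ we use Borell's theorem \cite{B}: among sets $S$ of a given Gaussian measure, half-spaces maximize $\PP[\xi\in S,\ \xi'\in S]$.
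Let $S$ have volume $v\leq1/2$, and choose $a\geq0$ with $\PP[\xi_1>a]=v$.
Then
$$\phi(S)\geq\PP[\xi_1'\leq a\mid\xi_1>a]\geq\PP[\zeta_1\leq-1]\;\PP[\xi_1\leq a+s\mid\xi_1>a].$$
The Gaussian hazard rate is increasing, and at $a$ it is at least a constant multiple of $\sqrt{\log(1/v)}$.
So $\phi(S)$ is at least a constant multiple of $\min\{1,\sqrt{\eps\log(1/v)}\}$.

Among any $k$ classes, at least half have volume at most $1/(\lfloor k/2\rfloor+1)\leq\min\{1/2,k^{-1/2}\}$.
Therefore $\psi_k(G_2)\geq c\min\{1,\sqrt{\eps\log k}\}$.

\subsection{Limits on the form of the theorem}\label{limits}

\emph{The average in $\psi_k$ cannot be replaced by a maximum}, even if $\eps_k$ is replaced by $1-|\mu_k|$.
Take a directed $n$-cycle with unit weights, add a loop of weight $2$ at one vertex, and let $k=n$.
Every eigenvalue satisfies $\mu^{n-1}(3\mu-2)=1$, so $|\mu_n|\geq5^{-1/(n-1)}=1-O(1/n)$.
A family with $n$ classes consists of singletons.
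The looped vertex has three times the volume of any other vertex, so the volume condition forces it to be a community by itself.
Thus $\phi_n\geq1/3$.

\medskip
\emph{The singular values of $P$ cannot replace $\eps_k$ in part (A).}
On $\{1,\ldots,k\}^2$, put an arc of weight $1$ from $(a,b)$ to $(b,b')$ for all $a,b,b'$.
Then $P$ is an isometry on functions of the first coordinate, so $\sigma_k(P)=1$.
But $P^2$ has rank one, and Corollary \ref{memory}.B gives $\psi_k\geq(k-1)/(4k)\geq1/8$.

\medskip
\emph{The eigenvalues cannot replace $\eps_k$ in part (B) for general $P$.}
There are doubly stochastic matrices whose nontrivial eigenvalues all vanish and whose minimum conductance tends to $0$; see Mehta and Schulman \cite{MS}.

\section{An Algorithm}\label{alg}

The proof is constructive, and it finds the periods as well as the classes.
A suitable frame can be obtained in two ways.
The Schur vectors of $\mu_1,\ldots,\mu_k$ suffice for Corollary \ref{main cor}.
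To approach $\eps_k$ itself, fix an integer $M\geq3$ and solve the semidefinite program
$$\max\ \sum_{j\in\Z_M}\operatorname{Re}\big(e(-j/M)\tr(PQ_j)\big)\quad\text{subject to}\quad Q_j\succeq0,\ \ \sum_jQ_j\preceq I,\ \ \sum_j\tr Q_j=k.$$
Decomposing the $Q_j$ into rank-one terms gives a $k$-frame.
Conversely, the members of a $k$-frame can be grouped according to the $M$th root of unity nearest to $e(\theta_j)$.
So the optimum lies between $k(1-\eps_k)\cos(\pi/M)$ and $k(1-\eps_k)$.

\bigskip
\noindent\textbf{Pseudo-code.} The input is $G$, a number $0<\eps\leq1$, and a $k$-frame $f_1,\ldots,f_N$ with $\sum_j|\langle Pf_j,f_j\rangle|\geq(1-\eps)k$.
\begin{enumerate}
\item Compute the phases $\theta_j$, the squared lengths $g(u)$, and the directions $x_u$.
\item Run the construction of Lemma \ref{clock} with $q_0=1$, $\Delta=1$, and $L=\log(40k^2)$.
\item Run it again inside each cycle, at the random resolution of Lemma \ref{cells}.
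\item Cut the cycles into intervals and choose thresholds as in Lemma \ref{sweep}.
\item If there are fewer than $k$ classes, add singletons as in Section \ref{proofA}.
\end{enumerate}
Steps 2 and 3 each meet the bounds in the proof of Lemma \ref{cells} with probability bounded away from zero.
These bounds can be checked, so each step can be repeated until it succeeds.
No period exceeds $h^2$, where $h=\lceil\eps^{-1/4}\rceil$.
If real arithmetic, elementary functions, and random draws have unit cost, the expected running time is therefore polynomial in $n$, $N$, and $1/\eps$.
We have not tested the algorithm on data.

The first example of Section \ref{limits} is not normal.
We do not know whether every normal chain has a family with $\phi_k\leq C(\eps^{1/4}+\sqrt{\eps\log k})$ for $\eps=1-|\mu_k|$.

\end{document}
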